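\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\ee}{\mathrm e}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Two-Sample Testing for Inhomogeneous\\ Random Graphs in All $L_r$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two groups of $m$ networks on the same $n$ vertices, we must decide whether their edge probabilities agree or differ by at least $\epsilon$ in an entrywise $L_r$ norm. In the inhomogeneous Erd\H{o}s--R\'enyi model, the sample complexity is known up to constant factors, provided that $r$ is fixed and finite and the required sample size diverges. We determine the constants and remove both provisos. For bounded $r$ we find the limiting minimax risk, uniformly over all $m\ge2$. It is governed by a convex program for a single edge, which we solve for $r=2$, for $r\ge m$, and as $m\to\infty$. For $r\to\infty$, including the supremum norm, we find an explicit sharp threshold. It is attained by one test that uses neither $r$ nor $\epsilon$. Together these results give the smallest detectable separation up to a factor $1+o(1)$ for all $m\ge2$ and $1\le r\le\infty$. They also reveal a phase transition. When $m/\log n\to\infty$, the hard alternative collapses from about $n^{0.627}$ edges to a single edge as $r$ crosses $0.747\log n$.
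\end{abstract}

\section{Introduction}
A study that compares two populations of networks has to decide how many networks to collect. The answer depends on the kind of change that it should detect, and an entrywise $L_r$ norm is a convenient way to specify this. Small $r$ emphasizes weak changes on many edges, while large $r$ emphasizes strong changes on a few. An order of magnitude answers the question only in part. It does not tell which of two rate-optimal tests needs less data, or what can be achieved with only two or three networks per group.

For the inhomogeneous Erd\H{o}s--R\'enyi (IER) model on $n$ vertices, \citet{chatterjee2023} found the order of the sample complexity for integer $r$ and for $r<2$. \citet{dan2026} settled the remaining fixed finite values of $r$. His Theorem~1 states that the number of graphs per group needed at separation $\epsilon$ lies between two constant multiples of
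\[
 A_r=n^{\max\{4/r-1,\,2/r\}}/\epsilon^2,
\]
provided that $A_r\to\infty$. It leaves aside sharp constants, growing $r$, the supremum norm, and bounded $A_r$. What, then, is the exact limit of detection for an arbitrary norm and an arbitrary number of graphs?

We answer this question to first order as $n\to\infty$, for every $m\ge2$ and every $r\in[1,\infty]$, both of which may change with $n$. Table~\ref{tab:results} lists the main special cases.

\begin{table}[ht]
\centering
\caption{The quantity $m\epsilon^2$ at the smallest separation $\epsilon$ that allows total error $\beta$. The last column is exact up to a factor $1+o(1)$. Its constants are defined in Section~\ref{sec:model}, and $c_*\approx0.747$.}\label{tab:results}
\begin{tabular}{llll}
\toprule
Norm & Sample size & \citet[Theorem 1]{dan2026} & This paper\\
\midrule
Fixed $r\le2$ & $m\to\infty$ & $\Theta(n^{4/r-1})$ & $u_\beta\, n^{4/r-1}$\\
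Fixed $r>2$ & $m\to\infty$ & $\Theta(n^{2/r})$ & $(u_\beta n/\gamma_r)^{2/r}$\\
Fixed $r\ge2$ & fixed $m\ge2$ & not covered & $m(\sqrt2\,u_\beta\sigma_{m,r}n)^{2/r}$\\
$r\to\infty$, $r\le c_*\log n$ & $m/\log n\to\infty$ & not covered & $rn^{2/r}/(2\ee)$\\
$c_*\log n\le r\le\infty$ & $m/\log n\to\infty$ & not covered & $2\log n$\\
$r\to\infty$ & any $m\ge2$ & not covered & $m\rho_{n,m,r}^2$\\
\bottomrule
\end{tabular}
\end{table}

For large $m$, the constants are those suggested by Ingster's theory of Gaussian signal detection \citep{ingster1994,ingster1997,ingster2003}. The main difficulty here is that every edge has its own unknown baseline probability, which a small sample cannot estimate. For bounded $r$ we handle these baselines by convex duality, and they change the constant. For growing $r$ we remove them by conditioning, and we prove an entropy inequality showing that they do not move the threshold. Section~\ref{sec:model} gives the results, Section~\ref{sec:tests} describes the tests and the hard alternatives, and Section~\ref{sec:related} discusses earlier work and limitations. The appendices complete the proofs.

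\section{Setting and main results}\label{sec:model}
Let $P=(p_e)$ and $Q=(q_e)$ be symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. The index $e$ runs over the $M=n(n-1)/2$ unordered edges, and $N=2M$. We observe graphs $G_1,\dots,G_m$ and $H_1,\dots,H_m$, whose edge indicators $G_{t,e}\sim\mathrm{Bernoulli}(p_e)$ and $H_{t,e}\sim\mathrm{Bernoulli}(q_e)$ are all independent. Put $h_e=p_e-q_e$, so that $\|P-Q\|_r^r=2\sum_e|h_e|^r$ and $\|P-Q\|_\infty=\max_e|h_e|$. The risk of a test $\phi$ and the minimax risk are
\[
 R(\phi)=\sup_P\Prob_{P,P}(\phi=1)+\sup_{\|P-Q\|_r\ge\epsilon}\Prob_{P,Q}(\phi=0),
 \qquad R^*=R^*_{n,m,r,\epsilon}=\inf_\phi R(\phi),
\]
where an empty supremum is zero. For $\beta\in(0,1)$, the sample complexity is $m^*_\beta=\min\{m:R^*\le\beta\}$ and the critical separation is $\epsilon^*_\beta=\inf\{\epsilon>0:R^*\le\beta\}$. We write $\Phi$ for the standard normal distribution function and set $u_\beta=2\Phi^{-1}(1-\beta/2)$.

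The counts $X_e=\sum_tG_{t,e}$ and $Y_e=\sum_tH_{t,e}$ are sufficient. For a single edge, $\sP_{p,q}=\mathrm{Bin}(m,p)\otimes\mathrm{Bin}(m,q)$ denotes the law of $(X,Y)$, and $\sE_{p,q}$ its expectation. We abbreviate $\sP_0=\sP_{1/2,1/2}$ and $S=X+Y$. Under $\sP_{w,w}$, the law of $X$ given $S$ is hypergeometric and does not depend on $w$.

\paragraph{Bounded exponents.}
For $m\ge2$ and $2\le r<\infty$, let $\mathcal F_{m,r}$ be the set of scores $f:\{0,\dots,m\}^2\to\mathbb R$ that satisfy
\[
 \sE_{w,w}f=0\quad\text{and}\quad\sE_{p,q}f\ge|p-q|^r\qquad\text{for all }w,p,q\in[0,1].
\]
This set is closed and convex, and it contains the score in~\eqref{eq:V} below. Define
\begin{equation}\label{eq:sigma}
 \sigma_{m,r}^2=\min_{f\in\mathcal F_{m,r}}\ \max_{0\le w\le1}\sE_{w,w}f^2,
 \qquad \gamma_r=\inf_{x>0}\frac{\sinh x}{x^{r/2}}.
\end{equation}
The minimum is attained and positive because $\sP_0$ has full support. It is a convex program in $(m+1)^2$ variables that does not involve $n$. Note that $\gamma_2=1$.

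\begin{theorem}\label{thm:bounded}
Put $\bar r=\max\{r,2\}$ and $u=\sqrt M\,(\epsilon N^{-1/r})^{\bar r}/\sigma_{m,\bar r}$. For every finite $r_0$,
\begin{equation}\label{eq:exact}
 \sup_{m\ge2,\ 1\le r\le r_0,\ \epsilon>0}\bigl|R^*_{n,m,r,\epsilon}-2\Phi(-u/2)\bigr|\longrightarrow0
 \qquad(n\to\infty).
\end{equation}
Moreover,
\begin{equation}\label{eq:values}
 \sigma_{m,2}^2=\frac{2m-1}{4m^2(m-1)},\qquad
 \sigma_{m,r}^2=\frac{2\cdot4^{-m}}{1-2/\binom{2m}m}\ \text{ if }r\ge m,\qquad
 \lim_{m\to\infty}m^{r/2}\sigma_{m,r}=\frac1{\sqrt2\,\gamma_r}.
\end{equation}
\end{theorem}

In the setting of \citet{dan2026}, this replaces two unspecified constants by a single explicit one.

\begin{corollary}\label{cor:fixed}
Fix a finite $r\ge1$, and let $n\to\infty$ and $A_r\to\infty$. If $m/A_r\to\tau\in(0,\infty)$, then $R^*\to2\Phi(-\gamma_{\bar r}\tau^{\bar r/2}/2)$. For every $\beta\in(0,1)$,
\[
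 m^*_\beta\sim(u_\beta/\gamma_{\bar r})^{2/\bar r}A_r .
\]
\end{corollary}

\paragraph{Growing exponents.}
For $a\in[0,1]$ let
\[
 I(a)=(1+a)\log(1+a)+(1-a)\log(1-a),\qquad k(a)=\sqrt M\,(1+a^2)^{-m}.
\]
The series $I(a)=\sum_{i\ge1}a^{2i}/\{i(2i-1)\}$ shows that $I(a)/a^2$ is increasing and that $a^2\le I(a)\le2a^2$. With the convention $1/\infty=0$, define
\begin{equation}\label{eq:rho}
 b=\max\{a\in[0,1]:mI(a)\le\log M\},\qquad
 \rho=\rho_{n,m,r}=\max_{0\le a\le b}\ a\,\max\{1,k(a)\}^{1/r}.
\end{equation}
Roughly speaking, a difference of size $b$ can be hidden on one edge, and a difference of size $a$ can be hidden on $k(a)$ edges. The next theorem says that the better of these two options is optimal.

\begin{theorem}\label{thm:growing}
For all $\beta,\eta\in(0,1)$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, $m\ge2$ and $r\in[2,\infty]$,
\begin{align}
 \epsilon\ge(1+\eta)C^{1/r}\rho_{n,m,r}&\quad\Longrightarrow\quad R(\phi)\le\beta,\label{eq:up}\\
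 \epsilon\le(1-\eta)C^{-1/r}\rho_{n,m,r}&\quad\Longrightarrow\quad R^*>\beta.\label{eq:low}
\end{align}
Here $\phi$ is the test of Section~\ref{sec:adaptive}, which depends only on $n$, $m$ and $\beta$.
\end{theorem}

Since $C$ does not depend on $r$, the test is rate-optimal for all $r\ge2$ at once, and the bounds meet as $r$ grows.

\begin{corollary}\label{cor:growing}
Fix $\beta\in(0,1)$, and let $n\to\infty$ and $r=r_n\to\infty$, where $r_n=\infty$ is allowed.
\begin{enumerate}
\item[(a)] For every sequence $m\ge2$, we have $\epsilon^*_\beta\sim\rho_{n,m,r}$.
\item[(b)] Let $c_*\approx0.747$ be the root of $c\,\ee^{2/c}=4\ee$ in $(0,2)$. If $m/\log n\to\infty$, then
\[
 m(\epsilon^*_\beta)^2\sim\begin{cases}rn^{2/r}/(2\ee),&r\le c_*\log n,\\ 2\log n,&r>c_*\log n.\end{cases}
\]
\item[(c)] For $r=\infty$ and fixed $\epsilon\in(0,1)$, we have $m^*_\beta\sim2\log n/I(\epsilon)$.
\end{enumerate}
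\end{corollary}

Every sequence $r_n$ has a subsequence that is bounded or tends to infinity. Theorem~\ref{thm:bounded} and Corollary~\ref{cor:growing}(a) therefore determine $\epsilon_\beta^*$ up to a factor $1+o(1)$ in all regimes with $m\ge2$.

\section{The tests and why they work}\label{sec:tests}
\subsection{Scores of smallest variance}
For $r\ge2$ and $f\in\mathcal F_{m,r}$, we use
\begin{equation}\label{eq:psi}
 \psi_f=\ind\Bigl\{\sum_ef(X_e,Y_e)\ge\epsilon^r/4\Bigr\}.
\end{equation}
The sum has mean zero under the null and mean at least $\epsilon^r/2$ under the alternative. For integer $r$, the block statistics of \citet{chatterjee2023} have the same two properties. Program~\eqref{eq:sigma} selects the least noisy score that has them. Since the mean only has to majorize $|p-q|^r$, non-integral exponents need no separate treatment.

The simplest score is the usual unbiased estimator of $(p-q)^2$,
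\begin{equation}\label{eq:V}
 V=\frac{X(X-1)+Y(Y-1)}{m(m-1)}-\frac{2XY}{m^2}.
\end{equation}
Put $v_p=p(1-p)$. Expanding $V$ in products of centered edge indicators gives
\begin{equation}\label{eq:varV}
 \Var_{p,q}V=\frac{4(p-q)^2(v_p+v_q)}m+\frac{2(v_p^2+v_q^2)}{m(m-1)}+\frac{4v_pv_q}{m^2}
 \le\frac{2(p-q)^2}m+\frac{2m-1}{4m^2(m-1)}.
\end{equation}
The last term is at most $3/(4m^2)$. For large $m$ it is about half the worst-case null variance of the block statistic of order two. The score $V$ turns out to be optimal for $r\le2$. For $r>2$ and large $m$, we use an unbiased estimator of a polynomial that majorizes $|p-q|^r$.

\subsection{One test for all large exponents}\label{sec:adaptive}
Let $U(x,y)=\sP_0(|X-Y|\ge|x-y|\mid S=x+y)$ be Fisher's exact p-value for one edge. For an integer $j\ge1$, define
\[
 g_j=\ind\{U\le\ee^{-j}\}-\sP_0(U\le\ee^{-j}\mid S).
\]
The conditional centering makes the null mean of $g_j$ exactly zero, whatever the baseline and however small $m$ is. The second rule below is a form of higher criticism \citep{donoho2004,donoho2022}.

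\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{The test $\phi$.} Put $\omega=9/\beta$, and reject if any of the following holds.
\begin{enumerate}
\item $T_0=m\sum_eV(X_e,Y_e)\ge\omega\sqrt M$.
\item $T_j=\sum_eg_j(X_e,Y_e)\ge\omega j\sqrt{M\ee^{-j}}$ for some integer $1\le j\le\log M$.
\item $\min_eU(X_e,Y_e)\le1/(\omega M)$.
\end{enumerate}
\end{minipage}}
\end{center}

To describe its power, let $\kl$ be the Bernoulli Kullback--Leibler divergence, and put
\[
 J(p,q)=\kl\bigl(p,\tfrac{p+q}2\bigr)+\kl\bigl(q,\tfrac{p+q}2\bigr),\qquad
 \mathcal K_{p,q}(p',q')=\kl(p',p)+\kl(q',q).
\]
We call $(\frac{1+a}2,\frac{1-a}2)$ the \emph{centered pair} with gap $a$. There $J$ equals $I(a)$. Since $J$ is convex and invariant under $(p,q)\mapsto(1-q,1-p)$,
\begin{equation}\label{eq:JI}
 J(p,q)\ge I(|p-q|)\ge(p-q)^2 .
\end{equation}
An edge shows frequencies near $(p',q')$ with probability roughly $\exp\{-m\mathcal K_{p,q}(p',q')\}$, and its p-value is then roughly $\exp\{-mJ(p',q')\}$. The following inequality says that, for a given gap, this trade-off is least favorable at the centered pair.

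\begin{lemma}\label{lem:center}
Let $0<\lambda_0\le1/2$, $L\ge0$ and $0<a<1$. Among the pairs $(p,q)\in(0,1)^2$ with $p-q=a$, the centered pair minimizes
\[
 \max_{(p',q')\in[0,1]^2}\bigl[\lambda_0\min\{J(p',q'),L\}-\mathcal K_{p,q}(p',q')\bigr].
\]
\end{lemma}
\begin{proof}
Write $w=(p'+q')/2$, and let $\mathrm{ent}$ be the binary entropy. Up to an affine function of $(p',q')$,
\[
 \lambda J-\mathcal K_{p,q}=2\lambda\,\mathrm{ent}(w)+(1-\lambda)\{\mathrm{ent}(p')+\mathrm{ent}(q')\}.
\]
For $0\le\lambda\le1/2$ this is strictly concave and has an interior maximizer. Call the maximum $\Psi_\lambda(p,q)$. Since $\lambda_0\min\{J,L\}=\min_{0\le\lambda\le\lambda_0}\{\lambda J+(\lambda_0-\lambda)L\}$, the minimax theorem shows that the quantity in the lemma equals $\min_{0\le\lambda\le\lambda_0}\{\Psi_\lambda(p,q)+(\lambda_0-\lambda)L\}$. Also $\Psi_\lambda(p,q)=\Psi_\lambda(1-q,1-p)$. It is therefore enough to prove that $(\partial_p+\partial_q)\Psi_\lambda\ge0$ when $p>q$ and $p+q\ge1$.

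The maximizer satisfies
\[
 \logit p=(1-\lambda)\logit p'+\lambda\logit w,\qquad \logit q=(1-\lambda)\logit q'+\lambda\logit w .
\]
Subtracting gives $p'>q'$. Adding gives $w\ge1/2$, because $\logit p'+\logit q'$ and $\logit w$ both have the sign of $2w-1$. Put $x=(p'-w)/w$ and $y=(p'-w)/(1-w)$, so that $0<x\le y<1$ and $w=y/(x+y)$. The first equation says that $(p,1-p)$ is proportional to $(y(1+x)^{1-\lambda},\,x(1-y)^{1-\lambda})$. By the envelope theorem, $\partial_p\Psi_\lambda=p'/p-(1-p')/(1-p)$, and hence
\[
 (x+y)\,\partial_p\Psi_\lambda=\{y(1+x)^{1-\lambda}+x(1-y)^{1-\lambda}\}\{(1+x)^\lambda-(1-y)^\lambda\}.
\]
In the same way, $-(x+y)\partial_q\Psi_\lambda$ equals this expression with $x$ and $y$ exchanged. Multiplying out gives
\[
 (x+y)(\partial_p+\partial_q)\Psi_\lambda=y\,\mathcal H(1-\lambda)-x\,\mathcal H(\lambda),
\]
where $\mathcal H(\lambda)=2-(1+x)^\lambda(1-y)^{1-\lambda}-(1-x)^\lambda(1+y)^{1-\lambda}$. The arithmetic--geometric mean inequality gives $\mathcal H(\lambda)\ge0$. With $\chi(t)=\sinh((\frac12-\lambda)t)/\sinh(t/2)$, we also have
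\[
 \mathcal H(1-\lambda)-\mathcal H(\lambda)=(x+y)\Bigl\{\chi\Bigl(\log\frac{1+y}{1-x}\Bigr)-\chi\Bigl(\log\frac{1+x}{1-y}\Bigr)\Bigr\}.
\]
The function $\chi$ is nonincreasing on $(0,\infty)$, because $t\coth t$ is increasing. The first argument is at most the second, because $1-y^2\le1-x^2$. Thus $\mathcal H(1-\lambda)\ge\mathcal H(\lambda)\ge0$, and $y\ge x$ finishes the proof.
\end{proof}

\subsection{Why the constants cannot be improved}\label{sec:lower}
The dense and sparse constructions of \citet{chatterjee2023} keep $Q$ at $1/2$. To obtain sharp constants, we move $P$ and $Q$ in opposite directions. Let $\zeta$ and $\zeta'$ be independent uniform signs.

For $r\le2$, each edge is drawn from the \emph{dense prior} with gap $a\le1/2$,
\begin{equation}\label{eq:dense}
 2p-1=a\Bigl(\zeta+\frac{\zeta'}{\sqrt{2m-1}}\Bigr),\qquad 2q-1=a\Bigl(-\zeta+\frac{\zeta'}{\sqrt{2m-1}}\Bigr).
\end{equation}
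The shared term does not affect $|p-q|=a$. It cancels part of the negative correlation between the two groups, and this makes the bound exact for every $m$.

For $r>2$ and $m\to\infty$, we use the \emph{sparse prior} with gap $a$ and weight $t$. It sets $(2p-1,2q-1)=(\zeta a,-\zeta a)$ with probability $t$, and $p=q=1/2$ otherwise. For $r>2$ and bounded $m$, we randomize the baselines under both hypotheses, using the dual of~\eqref{eq:sigma}.

For growing $r$, we place centered pairs on a random set of about $k(a)$ edges, or on one random edge. Suppose that $m/\log n\to\infty$ and $r=c\log n$. If $c<c_*$, the first construction is the better one, and it uses $n^{1-c/2+o(1)}$ edges. If $c>c_*$, the second is better. The support size therefore jumps from about $n^{0.627}$ to one.

\section{Related work and limitations}\label{sec:related}
The closest results are the rates of \citet{chatterjee2023} and \citet{dan2026}. Before them, \citet{ghoshdastidar2020} found the order of the critical separation in the Frobenius norm for every $m$, together with its dependence on sparsity. They showed that for $m=1$ it is of the order of the diameter of the parameter space, which is why we assume $m\ge2$.

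Limiting risks of the form $2\Phi(-u/2)$, three-point priors, and the extremal problem that defines $\gamma_r$ come from the Gaussian sequence model with a known null \citep{ingster1994,suslina1999,ingster2003}. Likewise, Corollary~\ref{cor:growing}(b) agrees with what one obtains by maximizing the $L_r$ norm along the sparse detection boundary of \citet{ingster1997} and \citet{donoho2004}. \citet{kock2023} study adaptation to the norm in the Gaussian model, at the level of rates. Matching an additive statistic with a pair of priors through convex duality is also an established idea; see \citet{goldenshluger2015} and \citet{polyanskiy2019}.

For counts with a known null, \citet{gupta2022} and \citet{kipnis2026} obtained sharp constants in uniformity testing, the latter for all $r\le2$. \citet{chhor2022} found local rates for $r\le2$, and \citet{kotekal2024} found local rates and, in some regimes, sharp constants for $r=\infty$. For two frequency tables, \citet{donoho2022} applied higher criticism to exact conditional p-values under a model of rare and weak perturbations. Our results are worst-case over all baselines and all differences outside an $L_r$ ball, and they impose no relation between $m$, $r$ and $n$.

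\paragraph{Limitations.}
We use independence of the edges and alignment of the vertices throughout. The groups have equal sizes and the target error is fixed. The constants are worst-case, so sparse graphs can be easier. For fixed $m$ and $2<r<m$, we identify the constant as the value of~\eqref{eq:sigma} but have no closed form for it. The thresholds of $\phi$ are conservative, and we have not studied its behavior for moderate $n$ numerically.

\section{Conclusion}
The critical separation in two-sample IER testing is now known to first order for all $L_r$ norms and all $m\ge2$. For bounded $r$, the risk decreases smoothly along a Gaussian curve whose scale is set by a one-edge convex program. For growing $r$, it drops abruptly at $\rho_{n,m,r}$, and a single conditional test reaches this threshold.

\appendix
\section{Proof of Theorem~\ref{thm:bounded}}
\paragraph{Reductions.}
As a function of $u$, the risk $R^*$ is nonincreasing with values in $[0,1]$, while $2\Phi(-u/2)$ decreases continuously from one to zero. It therefore suffices to prove convergence for each fixed $u\in(0,\infty)$, along arbitrary sequences $m=m_n\ge2$ and $r_n\le r_0$, with $\epsilon$ determined by $u$. Passing to subsequences, we assume that $r_n\to r$, that $m$ is constant or tends to infinity, and that all $r_n$ lie on the same side of $2$.

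If $r_n<2$, H\"older's inequality places the alternative inside the $L_2$ alternative with separation $\epsilon N^{1/2-1/r_n}$, which has the same $u$. So the upper bound is needed only for $r_n\ge2$.

For a finite measure $\pi$ on $[0,1]^2$, write $\sP_\pi=\int\sP_{p,q}\,d\pi$. We call $\pi$ diagonal if it is supported on $\{p=q\}$. We use two limit lemmas.

\begin{lemma}\label{lem:upper}
Let $f_n\in\mathcal F_{m,r_n}$ and $s_n>0$. Put $T=\sum_ef_n(X_e,Y_e)/(s_n\sqrt M)$ and $\mu=\E_{P,Q}T$. Suppose that, uniformly in $P$ and $Q$, we have $\Var T\le1+o(1)(1+\mu^2)$, and the fourth central moments of the summands of $T$ add up to $o(1)(1+\mu^4)$. If $\epsilon^{r_n}/(2s_n\sqrt M)\to v\in(0,\infty)$, then $\limsup R(\psi_{f_n})\le2\Phi(-v/2)$.
\end{lemma}
\begin{proof}
The test rejects when $T\ge v/2+o(1)$. Under the null $\mu=0$, and under the alternative $\mu\ge v+o(1)$. Take any sequence of null pairs, or of alternative pairs. Along a subsequence with $\mu\to\infty$, the error tends to zero by Chebyshev's inequality. Along one with bounded $\mu$, we may assume $\Var T\to s^2\le1$. Then $T-\mu$ converges in law to $N(0,s^2)$, by Lyapunov's theorem if $s>0$ and trivially if $s=0$. So each error has limit superior at most $\Phi(-v/2)$.
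\end{proof}

\begin{lemma}\label{lem:lower}
Let $\pi_0$ and $\pi_1$ be priors depending on $n$, where $\pi_0$ is diagonal and $\sP_{\pi_0}$ has full support. Put $Z=\sP_{\pi_1}/\sP_{\pi_0}-1$. Suppose that $M\sE_{\pi_0}Z^2\to v^2\in(0,\infty)$ and $M\sE_{\pi_0}Z^4\to0$, and that $\pi_1^{\otimes M}$ gives the alternative a probability tending to one. Then $\liminf R^*\ge2\Phi(-v/2)$.
\end{lemma}
\begin{proof}
The likelihood ratio of the two mixtures is $L=\prod_e(1+Z_e)$, and $R^*\ge\E\min\{1,L\}-o(1)$, with the expectation taken under the null mixture. Under that mixture, $\sum_eZ_e$ converges in law to $N(0,v^2)$, while $\sum_eZ_e^2\to v^2$ and $\max_e|Z_e|\to0$ in probability. Hence $\log L$ converges in law to $N(-v^2/2,v^2)$, and $\E\min\{1,L\}\to2\Phi(-v/2)$.
\end{proof}

\paragraph{Moments of the two priors.}
Let $\pi$ be the dense prior, for which we set $t=1$, or the sparse prior. Put $Z=\sP_\pi/\sP_0-1$, $x=2p-1$ and $y=2q-1$. Under $\sP_0$, the $2m$ observations of an edge can be coded as independent uniform signs $\xi_i$, and
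\[
 1+Z=\int\prod_{i=1}^m(1+x\xi_i)(1+y\xi_{m+i})\,d\pi .
\]
Let $Z^{(l)}$ be the part of degree $l\ge1$ in the signs. These parts are orthogonal, and they vanish for odd $l$ by symmetry. Since $|x|,|y|\le2a$, we have $\sE_0(Z^{(l)})^2\le t^2\binom{2m}l(2a)^{2l}\le t^2(8ma^2)^l/l!$. The hypercontractive inequality for uniform signs states that $(\sE_0Z^4)^{1/2}\le\sum_l3^l\sE_0(Z^{(l)})^2$ \citep[Chapter~9]{odonnell2014}. Thus, when $ma^2$ is bounded,
\begin{equation}\label{eq:fourth}
 \sE_0Z^4=O\bigl((tma^2)^4\bigr).
\end{equation}
For the dense prior, $\int x^2d\pi=\int y^2d\pi=\frac{2m}{2m-1}a^2$ and $\int xy\,d\pi=-\frac{2m-2}{2m-1}a^2$. There are $m(m-1)$ pairs of observations within groups and $m^2$ pairs between groups. For $ma^2\le1$ this gives
\begin{equation}\label{eq:chidense}
 \sE_0Z^2=\frac{4m^2(m-1)}{2m-1}\,a^4+O\bigl((ma^2)^4\bigr).
\end{equation}
For the sparse prior with $a=z/\sqrt{2m}$, where $z>0$ is fixed and $m\to\infty$,
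\begin{equation}\label{eq:chisparse}
 \sE_0Z^2=t^2\Bigl\{\frac{(1+a^2)^{2m}+(1-a^2)^{2m}}2-1\Bigr\}\sim t^2(\cosh z^2-1).
\end{equation}
Finally, let $r\ge2$ and let $f$ be optimal in~\eqref{eq:sigma}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
 ta^r\le\sE_\pi f=\sE_0(fZ)\le\sigma_{m,r}(\sE_0Z^2)^{1/2}.
\end{equation}

\paragraph{The value of $\sigma_{m,2}$ and the lower bound for $r_n\le2$.}
The score $V$ and~\eqref{eq:varV} bound $\sigma_{m,2}$ above by the value in~\eqref{eq:values}. Letting $a\to0$ in~\eqref{eq:chidense} and~\eqref{eq:CS} gives the reverse inequality.

Now take the dense prior with $a=\epsilon N^{-1/r_n}$, so that every draw has norm exactly $\epsilon$. Then $a^2=u\sigma_{m,2}/\sqrt M$ and $ma^2\le u/\sqrt M$. By~\eqref{eq:fourth} and~\eqref{eq:chidense}, Lemma~\ref{lem:lower} applies with $\sP_{\pi_0}=\sP_0$ and $v=u$. From now on $r_n\ge2$.

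\paragraph{Growing $m$: a polynomial majorant.}
Put
\[
 \kappa_r=\sup_{z>0}\frac{z^r}{\sqrt{\cosh z^2-1}}=\frac{2^{(r-1)/2}}{\gamma_r},
\]
and fix $\eta\in(0,1)$. We claim that there is a polynomial $F(y)=\sum_{j=1}^dc_jy^{2j}$, with $d\ge2$ and all $c_j>0$, such that
\begin{equation}\label{eq:majorant}
 F(y)\ge|y|^{r_n}\ \text{ for all $y$ and all large $n$},\qquad K^2:=\sum_jc_j^2(2j)!\le(1+\eta)^2\kappa_r^2 .
\end{equation}
If $r=2$, then $\kappa_2^2=2$, and we take $F(y)=y^2+\delta y^4$ with $\delta$ small. This works because $|y|^{2\theta}\le1+\theta y^2$ for $0\le\theta\le1$.

If $r>2$, the supremum is attained at some $z$, and $z^2\sinh z^2=r(\cosh z^2-1)$. Let
\[
 F_*(y)=z^r\,\frac{\cosh(zy)-1}{\cosh z^2-1}=\sum_{j\ge1}c_j^*y^{2j}.
\]
Then $\sum_j(c_j^*)^2(2j)!=\kappa_r^2$. The coefficients are positive, so $\log F_*$ is convex in $\log y$. At $y=z$ it has value $r\log z$ and slope $r$. Hence $F_*(y)\ge|y|^r$ for all $y$.

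Let $F$ be $1+\eta$ times the Taylor polynomial of $F_*$ of degree $2d$. Fix $d_0$ with $2d_0>r+1$. For positive $y$ outside a fixed compact subinterval of $(0,\infty)$, the two terms $c_1^*y^2+c_{d_0}^*y^{2d_0}$ already exceed $y^{r'}$ for every $r'\in[1+r/2,r+1]$. On that subinterval, $F(y)/y^{r_n}$ converges uniformly to $(1+\eta)F_*(y)/y^r$ as $d,n\to\infty$. A large fixed $d$ therefore satisfies~\eqref{eq:majorant}.

\paragraph{Growing $m$: the upper bound.}
For one edge, let $h=p-q$, $y=\sqrt{2m}\,h$ and $\Delta_t=G_t-H_t$. Define
\[
 W_l=(2m)^{l/2}\binom ml^{-1}\sum_{\mathcal I\subset\{1,\dots,m\},\,|\mathcal I|=l}\ \prod_{t\in\mathcal I}\Delta_t,
 \qquad W=\sum_{j=1}^dc_jW_{2j}.
\]
Let $\bar W_l$ be defined as $W_l$, with $\Delta_t-h$ in place of $\Delta_t$. Expanding the products gives $W_l=\sum_i\binom liy^{l-i}\bar W_i$, so
\[
 W=F(y)+\sum_{i=1}^{2d}\frac{F^{(i)}(y)}{i!}\,\bar W_i .
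\]
The $\bar W_i$ are centered and orthogonal. Since $\Var\Delta_t\le1/2$, we have $\E\bar W_i^2\le m^i/\binom mi=(1+o(1))\,i!$. Also $\E\bar W_i^4=O(1)$. Indeed, a quadruple of index sets contributes only if each of its indices occurs at least twice, and there are $O(m^{2i})$ such quadruples. The polynomial $\sum_{i\ge1}F^{(i)}(y)^2/i!$ is even, has degree $4d-2$, and equals $K^2$ at zero. Uniformly in $(p,q)$, with $C$ depending only on $F$,
\begin{equation}\label{eq:Wmom}
 \Var W\le(1+o(1))K^2+C(y^2+y^{4d-2}),\qquad \E\{W-F(y)\}^4\le C(1+y^{8d-4}).
\end{equation}
Put $f_n=(2m)^{-r_n/2}\E(W\mid X,Y)$, which is free of $(p,q)$ by sufficiency. By~\eqref{eq:majorant} it lies in $\mathcal F_{m,r_n}$. Conditioning does not increase central moments, so $\limsup(2m)^{r_n/2}\sigma_{m,r_n}\le K$. Letting $\eta\to0$, and using~\eqref{eq:chisparse} and~\eqref{eq:CS} for the other direction, we obtain
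\begin{equation}\label{eq:kappa}
 (2m)^{r_n/2}\sigma_{m,r_n}\longrightarrow\kappa_r .
\end{equation}
This proves the limit in~\eqref{eq:values}.

We now apply Lemma~\ref{lem:upper} with $s_n=K(2m)^{-r_n/2}$. Since $c_1,c_d>0$, we have $\sum_e(y_e^2+y_e^{2d})\le C\sqrt M\mu$. By~\eqref{eq:Wmom} and the monotonicity of $\ell_p$ norms,
\[
 \Var T\le1+o(1)+CM^{-1}\{\sqrt M\mu+(\sqrt M\mu)^{2-1/d}\},
\]
and the fourth central moments add up to at most $CM^{-2}\{M+(\sqrt M\mu)^{4-2/d}\}$. The lemma therefore applies, with $v=u\kappa_r/K\ge u/(1+\eta)$. Letting $\eta\to0$ gives $\limsup R^*\le2\Phi(-u/2)$.

\paragraph{Growing $m$: the lower bound.}
Fix $z,\eta>0$. Take the sparse prior with $a=z/\sqrt{2m}$ and $t=(1+\eta)\epsilon^{r_n}/(Na^{r_n})$. By~\eqref{eq:kappa}, $t\sqrt M\to(1+\eta)u\kappa_rz^{-r}$. The number of perturbed edges is binomial with mean $Mt\to\infty$, so $\|P-Q\|_{r_n}^{r_n}/\epsilon^{r_n}\to1+\eta$ in probability. By~\eqref{eq:fourth} and~\eqref{eq:chisparse}, Lemma~\ref{lem:lower} applies with
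\[
 v=(1+\eta)\,u\,\kappa_r\,z^{-r}\sqrt{\cosh z^2-1}.
\]
The infimum of this expression over $z$ and $\eta$ is $u$.

\paragraph{Constant $m$: the upper bound.}
Let $f_n$ be optimal in~\eqref{eq:sigma}, and let $s_n=\sigma_{m,r_n}\le\sigma_{m,2}\le1$. Every atom of $\sP_0$ has mass at least $4^{-m}$, so $|f_n|\le2^ms_n$. This gives the fourth-moment condition of Lemma~\ref{lem:upper}. The total-variation distance between $\sP_{p,q}$ and $\sP_{p,p}$ is at most $m|p-q|$, so $\sE_{p,q}f_n^2\le s_n^2(1+m4^m|p-q|)$. Since $\sum_e|h_e|^{r_n}\le s_n\sqrt M\mu$, Jensen's inequality gives
\[
 \Var T\le1+\frac{m4^m}M\sum_e|h_e|\le1+m4^m(\mu/\sqrt M)^{1/r_n}.
\]
As $r_n\le r_0$, Lemma~\ref{lem:upper} applies with $v=u$.

\paragraph{Constant $m$: the lower bound.}
Write $\sigma=\sigma_{m,r}$ and fix $\eta\in(0,1)$. For large $n$ we have $x^{r_n}\le x^r+\eta x^2$ on $[0,1]$, so $f\in\mathcal F_{m,r}$ implies $f+\eta V\in\mathcal F_{m,r_n}$. As $\eta$ is arbitrary,
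\begin{equation}\label{eq:usc}
 \limsup\sigma_{m,r_n}\le\sigma .
\end{equation}

The laws $\sP_\pi$ of diagonal priors form a compact convex set, and $\sE_\pi f^2$ is linear in $\sP_\pi$ and convex in $f$. By the minimax theorem, some diagonal prior satisfies $\sE_\pi f^2\ge\sigma^2$ for all $f\in\mathcal F_{m,r}$. We mix it with weight $\eta$ on $(1/2,1/2)$. This gives a diagonal prior $\pi$ for which $\sP_\pi$ has full support and
\begin{equation}\label{eq:saddle}
 \|f\|^2\ge(1-\eta)\sigma^2\qquad\text{for all }f\in\mathcal F_{m,r},
\end{equation}
where the norm is that of $L^2(\sP_\pi)$.

Let $\Pi f=f-\sE_0(f\mid S)$, an orthogonal projection in this space. The polynomials $w^s(1-w)^{2m-s}$, $0\le s\le2m$, are linearly independent. This has two consequences. First, the range of $\Pi$ is $\{f:\sE_{w,w}f=0\text{ for all }w\}$. Second, the laws $\sP_{w,w}$ span all signed measures of the form $\binom mx\binom my\alpha(x+y)$.

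Put $g_{p,q}=\Pi(\sP_{p,q}/\sP_\pi)$, so that $\sE_{p,q}f=\langle f,g_{p,q}\rangle$ for $f$ in the range of $\Pi$. Let $g^*$ be the point of smallest norm in the closed convex hull of $\{g_{p,q}/|p-q|^r:p\ne q\}$. Every $g$ in this hull satisfies $\langle V,g\rangle\ge1$, so it is nonzero, and it satisfies $\langle g^*,g\rangle\ge\|g^*\|^2$. Hence $g^*/\|g^*\|^2\in\mathcal F_{m,r}$, and~\eqref{eq:saddle} gives $\|g^*\|\le(1-\eta)^{-1/2}/\sigma$. Approximating $g^*$ by a finite convex combination, we find a finitely supported positive measure $\nu$ such that
\[
 \int|p-q|^r\,d\nu=1,\qquad g=\int g_{p,q}\,d\nu,\qquad 0<\|g\|\le\frac1{(1-\eta)\sigma}.
\]
The difference $g\sP_\pi-\sP_\nu$ is $\sP_\pi$ times a function of $S$. It therefore equals $\sP_{\nu_1}-\sP_{\nu_0}$ for some finite positive diagonal measures $\nu_0$ and $\nu_1$. Since $\sE_\pi g=0$, the measures $\nu_0$ and $\nu+\nu_1$ have the same total mass $c$. For $t=(1+\eta)u\sigma/\sqrt M$ and large $n$, define the priors
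\[
 \pi_0=(1-ct)\pi+t\nu_0,\qquad \pi_1=(1-ct)\pi+t(\nu+\nu_1).
\]
Then $\pi_0$ is diagonal, $\sP_{\pi_0}\to\sP_\pi$, and $\sP_{\pi_1}-\sP_{\pi_0}=tg\sP_\pi$. The moment conditions of Lemma~\ref{lem:lower} follow, with $v=(1+\eta)u\sigma\|g\|\le u(1+\eta)/(1-\eta)$.

Under $\pi_1^{\otimes M}$, the sum $\sum_e|h_e|^{r_n}$ has mean $(1+o(1))(1+\eta)u\sigma\sqrt M$, and its variance is at most its mean. By~\eqref{eq:usc}, it exceeds $\epsilon^{r_n}/2=u\sigma_{m,r_n}\sqrt M$ with probability tending to one. Applying Lemma~\ref{lem:lower} and letting $\eta\to0$ completes the proof of~\eqref{eq:exact}.

\paragraph{The value of $\sigma_{m,r}$ for $r\ge m$.}
Let $\alpha_j=\binom mj^2/\binom{2m}m$ and $\theta=2\alpha_0$. Every $f\in\mathcal F_{m,r}$ has $f(m,0)\ge1$, $f(0,m)\ge1$ and $\sE_0(f\mid S=m)=0$. Given $S=m$, these two points have total probability $\theta$. By the Cauchy--Schwarz inequality on the remaining points,
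\[
 \sE_0f^2\ge\sP_0(S=m)\Bigl(\theta+\frac{\theta^2}{1-\theta}\Bigr)=\frac{2\cdot4^{-m}}{1-\theta}.
\]
Conversely, take $f=(\ind\{|X-Y|=m\}-\theta\ind\{S=m\})/(1-\theta)$. Its null mean is zero, and $\sE_{w,w}f^2=\sP_{w,w}(S=m)\,\theta/(1-\theta)$ is largest at $w=1/2$, where it equals the bound above. For $p\ge q$, put $A=p(1-q)$ and $B=q(1-p)$, so that $A-B=p-q$. Using $\alpha_j=\alpha_{m-j}$ and $A^j-B^j\ge(A-B)^j$ for $j\ge1$,
\begin{align*}
 (1-\theta)\sE_{p,q}f&=A^m+B^m-2\sum_{j=0}^m\alpha_jA^jB^{m-j}\\
 &=\sum_{j=1}^{m-1}\alpha_j(A^j-B^j)(A^{m-j}-B^{m-j})\ge(1-\theta)(p-q)^m .
\end{align*}
The case $p<q$ is symmetric. Thus $f\in\mathcal F_{m,r}$ for $r\ge m$, which completes the proof of~\eqref{eq:values}. \qed

\section{Proof of Theorem~\ref{thm:growing}}
No constant in this appendix depends on $m$ or $r$.

\paragraph{The size of an exact p-value.}
For $p\ne q$, let $w=(p+q)/2$ and $\ell=\sP_{p,q}/\sP_{w,w}$. This is a product of $2m$ independent likelihood ratios, each at most $2$. Since $t\log^2t\le C(t\log t-t+1)$ on $[0,2]$ for an absolute constant $C$,
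\begin{equation}\label{eq:llr}
 \sE_{p,q}\log\ell=mJ(p,q),\qquad \Var_{p,q}\log\ell\le CmJ(p,q).
\end{equation}

\begin{lemma}\label{lem:pvalue}
For every $\delta\in(0,1)$ there is $C_\delta>0$ such that, for all $m$ and all $p,q\in[0,1]$,
\[
 \sP_{p,q}\{-\log U\ge(1-\delta)mJ(p,q)-C_\delta\}\ge1-\delta .
\]
\end{lemma}
\begin{proof}
Put $\Lambda(x,y)=mJ(x/m,y/m)$. We first show that
\begin{equation}\label{eq:fisher}
 U\le C\sqrt{1+\Lambda}\;\ee^{-\Lambda}.
\end{equation}
This is trivial for $x=y$, so by symmetry let $x>y$. Put $s=x+y$, $\hat p=x/m$, $\hat q=y/m$ and $\hat w=s/(2m)$. The ratio $\sP_{\hat p,\hat q}/\sP_{\hat w,\hat w}$ equals $\ee^{\Lambda(x,y)}$ at $(x,y)$, and it is at least this large on $\{X\ge x,\,S=s\}$. Indeed, this event is a single point if $x=m$ or $y=0$, and otherwise the ratio increases in $X$ for fixed $S$. Hence
\[
 U(x,y)=2\,\sP_{\hat w,\hat w}(X\ge x\mid S=s)\le2\ee^{-\Lambda(x,y)}\,\frac{\sP_{\hat p,\hat q}(S=s)}{\sP_{\hat w,\hat w}(S=s)} .
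\]
Let $v$ and $v'$ be the variances of $S$ under $\sP_{\hat w,\hat w}$ and $\sP_{\hat p,\hat q}$. The integer $s$ is the mean and the mode of $\mathrm{Bin}(2m,\hat w)$, so Chebyshev's inequality bounds the denominator below by $c/\sqrt{1+v}$. Fourier inversion bounds the numerator by $\frac1{2\pi}\int_{-\pi}^\pi\ee^{-v'(1-\cos t)}dt\le C/\sqrt{1+v'}$. Finally, $v-v'=m(\hat p-\hat q)^2/2\le\Lambda$ by~\eqref{eq:JI}. This proves~\eqref{eq:fisher}, and so $-\log U\ge(1-\delta/2)\Lambda-C'_\delta$.

The lemma is trivial for $p=q$. Otherwise,
\[
 \log\ell=X\log(2\alpha)+Y\log(2-2\alpha)+(m-X)\log(2\alpha')+(m-Y)\log(2-2\alpha'),
\]
with $\alpha=p/(2w)$ and $\alpha'=(1-p)/(2-2w)$. The maximum of the right side over all $\alpha,\alpha'\in[0,1]$ is $\Lambda$, so $\Lambda\ge\log\ell$. By~\eqref{eq:llr} and Chebyshev's inequality, with probability at least $1-\delta$ we have $\log\ell\ge mJ-\sqrt{CmJ/\delta}\ge(1-\delta/2)mJ-C''_\delta$. Combining the two bounds proves the lemma.
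\end{proof}

\paragraph{The exponent of a centered pair.}
Let
\[
 D(c,a)=(1+c)\log\frac{1+c}{1+a}+(1-c)\log\frac{1-c}{1-a},
\]
which is the value of $\mathcal K$ between the centered pairs with gaps $c$ and $a$. For $0\le a\le b$, define
\[
 c(a)=\min\Bigl\{b,\frac{2a}{1+a^2}\Bigr\},\qquad \Gamma(a)=m\bigl\{\tfrac12I(c(a))-D(c(a),a)\bigr\}.
\]

\begin{lemma}\label{lem:profile}
The function $\Gamma$ is continuous and nonnegative. For $0\le a\le b$, $0<\eta\le1/2$ and finite $r$,
\[
 \Gamma(a)-\Gamma((1-\eta)a)\ge\eta^2ma^2/2,\qquad \ee^{\Gamma(a)}\ge\sqrt M\,(a/\rho)^r .
\]
\end{lemma}
\begin{proof}
Let $a_0\in(0,b]$ solve $2a_0/(1+a_0^2)=b$. On $[0,a_0]$ we have $1\pm c(a)=(1\pm a)^2/(1+a^2)$. This gives $\Gamma(a)=m\log(1+a^2)$, and so $\Gamma'(a)\ge ma$. If $a_0<b$, then $b<1$ and $mI(b)=\log M$. In that case, on $[a_0,b]$,
\[
 \Gamma(a)=\tfrac12\log M-mD(b,a),\qquad \Gamma'(a)=\frac{2m(b-a)}{1-a^2}.
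\]
On both pieces, $\Gamma'(s)\ge m(a-s)$ for $a/2\le s\le a$. Integrating gives the first inequality.

On $[0,a_0]$ the second inequality reads $a^rk(a)\le\rho^r$, which holds by~\eqref{eq:rho}. If $a_0<b$, it also holds at $a=b$, because $\ee^{\Gamma(b)}=\sqrt M$ and $b\le\rho$. On $[a_0,b]$, the derivative of $a\Gamma'(a)$ has the sign of $b(1+a^2)-2a$, which is nonpositive. Thus $\Gamma(a)-r\log a$ is concave in $\log a$ there, and its minimum is at an endpoint.
\end{proof}

\paragraph{The contribution of one edge.}
We first note that
\begin{equation}\label{eq:gj}
 \sE_{p,q}g_j\ge0,\qquad \sE_{p,q}g_j^2\le\sE_{p,q}g_j+2\ee^{-j},\qquad \sE_{w,w}g_j^2\le\ee^{-j}.
\end{equation}
For $p,q\in(0,1)$, the law of $|X-Y|$ given $S$ has a density proportional to $\cosh(\theta|X-Y|)$ relative to its null law, where $\theta=(\logit p-\logit q)/2$. Both this density and $\ind\{U\le\ee^{-j}\}$ are nondecreasing in $|X-Y|$, so their conditional covariance is nonnegative. This gives the first inequality, which extends to the boundary by continuity. The other two follow from $\sP_0(U\le\ee^{-j}\mid S)\le\ee^{-j}$.

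\begin{lemma}\label{lem:edge}
For every $\eta\in(0,1/2]$ there is $B\ge1$ with the following property. If $\log M\ge2B$ and $m(p-q)^2>B$, then
\[
 \max_{1\le j\le\log M}\ j^{-3}\ee^{j/2}\,\sE_{p,q}g_j\ge\ee^{\Gamma((1-\eta)a)},\qquad\text{where }a=\min\{|p-q|,b\}.
\]
\end{lemma}
\begin{proof}
By symmetry and continuity we may assume $0<q<p<1$. We have $ma^2\ge B$, because $b<1$ implies $mb^2\ge\frac12\log M$. Put $\delta=\eta^2/48$, $\lambda_0=(1-\delta)^3/2$ and $c=c(a)$. We claim that there is a pair $(p',q')$ for which
\[
 t=\min\{mJ(p',q'),\log M\}\quad\text{and}\quad\mathcal D=m\mathcal K_{p,q}(p',q')
\]
satisfy $\lambda_0t-\mathcal D\ge\lambda_0mI(c)-mD(c,a)$. If $p-q>b$, then $c=a=b$, and $(p',q')=(p,q)$ works by~\eqref{eq:JI}. If $p-q\le b$, we use Lemma~\ref{lem:center} with $L=(\log M)/m$ to pass to the centered pair with gap $a$. We then bound the maximum below by its value at the centered pair with gap $c$, where $J=I(c)\le L$. This proves the claim.

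Since $\lambda_0\ge(1-3\delta)/2$ and $I(c)\le2c^2\le8a^2$, Lemma~\ref{lem:profile} gives
\begin{equation}\label{eq:gain}
 \lambda_0t-\mathcal D\ge\Gamma(a)-12\delta ma^2\ge\Gamma((1-\eta)a)+\eta^2B/4 .
\end{equation}
In particular $t\ge\eta^2B/2$. For large $B$, the integer $j=\lfloor(1-\delta)t-C_\delta\rfloor$ therefore lies in $[1,\log M]$. By Lemma~\ref{lem:pvalue}, the event $\mathcal A=\{U\le\ee^{-j}\}$ has $\sP_{p',q'}(\mathcal A)\ge1-\delta$. As $\mathcal D$ is the Kullback--Leibler divergence of $\sP_{p',q'}$ from $\sP_{p,q}$, the data-processing inequality gives
\[
 \mathcal D\ge(1-\delta)\log\{1/\sP_{p,q}(\mathcal A)\}-\log2 .
\]
Also $j/2-3\log j\ge(1-\delta)^2t/2-C'$, where $C'$ depends only on $\delta$. Hence, for some $C''$ that depends only on $\delta$,
\[
 \log\{j^{-3}\ee^{j/2}\sP_{p,q}(\mathcal A)\}\ge\frac{\lambda_0t-\mathcal D}{1-\delta}-C''\ge\Gamma((1-\eta)a)+\log2 .
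\]
The last step holds for large $B$ by~\eqref{eq:gain}. To finish, use $\sE_{p,q}g_j\ge\sP_{p,q}(\mathcal A)-\ee^{-j}$ and $j^{-3}\ee^{-j/2}\le1\le\ee^{\Gamma((1-\eta)a)}$.
\end{proof}

\paragraph{Error bounds for the test.}
Under the null, all $T_j$ have mean zero. Chebyshev's inequality with~\eqref{eq:varV} and~\eqref{eq:gj}, together with a union bound, shows that the type~I error is at most
\[
 \omega^{-2}\Bigl(1+\sum_{j\ge1}j^{-2}\Bigr)+\omega^{-1}\le4/\omega .
\]

Fix $\eta\in(0,1/2]$, and let $(P,Q)$ be any pair that $\phi$ accepts with probability greater than $5/\omega$. Put $\mu_j=\E_{P,Q}T_j$. We claim that, for $n\ge n_0(\beta,\eta)$,
\begin{equation}\label{eq:three}
 \mu_0=m\sum_eh_e^2<2\omega\sqrt M,\qquad
 \mu_j<2\omega j\sqrt{M\ee^{-j}}\ \ (1\le j\le\log M),\qquad
 \max_e|h_e|\le(1+\eta)b .
\end{equation}
By~\eqref{eq:varV}, $\Var T_0\le2\mu_0+M$. If the first bound failed, the acceptance probability would be at most $4\Var T_0/\mu_0^2\le5/\omega$. By~\eqref{eq:gj}, $\Var T_j\le\mu_j+2M\ee^{-j}$. If the second bound failed, then $\mu_j\ge2\omega$, and the acceptance probability would be at most $2/\omega+2/\omega^2$. If the third failed at an edge $e$, then $b<1$ and $mJ(p_e,q_e)\ge(1+\eta)^2\log M$. Lemma~\ref{lem:pvalue} with $\delta=\min\{\eta/2,1/\omega\}$ would then give
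\[
 -\log U(X_e,Y_e)\ge(1+\eta)\log M-C_\delta\ge\log(\omega M)
\]
with probability at least $1-1/\omega$. This proves~\eqref{eq:three}, which already suffices for $r=\infty$, where $\rho=b$.

Let $r$ be finite, let $B$ be as in Lemma~\ref{lem:edge}, and let $n$ be so large that $\log M\ge2B$. Call an edge large if $mh_e^2>B$, and small otherwise. Put $a_e=\min\{|h_e|,b\}$, which is at least $|h_e|/(1+\eta)$. Lemmas~\ref{lem:profile} and~\ref{lem:edge}, the nonnegativity in~\eqref{eq:gj}, and~\eqref{eq:three} give
\[
 \sqrt M\sum_{e\text{ large}}\Bigl(\frac{(1-\eta)a_e}\rho\Bigr)^r
 \le\sum_{e\text{ large}}\ee^{\Gamma((1-\eta)a_e)}
 \le\sum_{1\le j\le\log M}j^{-3}\ee^{j/2}\mu_j\le4\omega\sqrt M .
\]
For the small edges, put $\bar a=\min\{1,\sqrt{B/m}\}$. Then $m\bar a^2\ge1$ and $k(\bar a)\ge\sqrt M\ee^{-B}$. Also $\bar a\le b$, because $mI(\bar a)\le2B$. Hence
\[
 \sum_{e\text{ small}}|h_e|^r\le\bar a^{\,r-2}\mu_0/m\le2\omega\sqrt M\,\bar a^{\,r}\le2\omega\ee^B\rho^r .
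\]
Adding the two parts, we obtain
\[
 \|P-Q\|_r\le\{(8+4\ee^B)\omega\}^{1/r}\,\frac{1+\eta}{1-\eta}\,\rho .
\]
For any larger separation, the risk is therefore at most $9/\omega=\beta$. Since $\eta$ is arbitrary, this proves~\eqref{eq:up}.

\paragraph{Lower bound.}
We take the null $P=Q=1/2$. If $L$ is the likelihood ratio of a mixture of alternatives, then
\[
 R^*\ge1-\tfrac12\E_0|L-1|\ge1-\tfrac12\sqrt{\E_0L^2-1}.
\]
Choose $\delta\in(0,1)$ with $\frac12(\ee^{\delta^2}-1)^{1/2}<1-\beta$, and suppose that $\epsilon\le(1-\eta)\delta^{1/r}\rho$. Let $a$ attain the maximum in~\eqref{eq:rho}.

Suppose first that $\delta k(a)\ge1$. Place the centered pair with gap $a$ on a uniformly random set of $l=\lfloor\delta k(a)\rfloor$ edges. Every draw has norm $(2l)^{1/r}a\ge\delta^{1/r}\rho\ge\epsilon$. The overlap $\mathcal O$ of two independent supports satisfies $\E\binom{\mathcal O}i=\binom li^2/\binom Mi\le(l^2/M)^i/i!$. Expanding in these moments, as in \citet{dan2026}, gives
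\[
 \E_0L^2=\E(1+a^2)^{2m\mathcal O}\le\exp\{l^2(1+a^2)^{2m}/M\}\le\ee^{\delta^2},
\]
and so $R^*>\beta$.

Suppose next that $\delta k(a)<1$. Then $\rho\le\delta^{-1/r}b$, so $\epsilon\le(1-\eta)b$. Place the centered pair $(p,q)$ with gap $(1-\eta)b$ on one uniformly random edge. Then $L=M^{-1}\sum_e\ell_e$, with $\ell$ as in~\eqref{eq:llr}, and $mJ(p,q)\le(1-\eta)\log M$. Put $\tilde\ell=\ell\,\ind\{\ell\le M^{1-\eta/2}\}$. By~\eqref{eq:llr} and Chebyshev's inequality,
\[
 1-\sE_0\tilde\ell=\sP_{p,q}\{\log\ell>(1-\eta/2)\log M\}\le\frac{4C}{\eta^2\log M}.
\]
The null variance of $M^{-1}\sum_e\tilde\ell_e$ is at most $M^{-\eta/2}$. Hence $\E_0|L-1|\le8C/(\eta^2\log M)+M^{-\eta/4}$, and $R^*>\beta$ for $n\ge n_0(\beta,\eta)$. This proves~\eqref{eq:low} with any constant at least $1/\delta$. \qed

\section{Proofs of the corollaries}
\paragraph{Corollary~\ref{cor:fixed}.}
If $m/A_r\to\tau$, then $m\to\infty$. By~\eqref{eq:values},
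\[
 u\sim\gamma_{\bar r}\,n\,(m\epsilon^2n^{-4/r})^{\bar r/2}=\gamma_{\bar r}(m/A_r)^{\bar r/2},
\]
so~\eqref{eq:exact} gives the limiting risk. This limit is strictly decreasing in $\tau$, and it equals $\beta$ at $\tau=(u_\beta/\gamma_{\bar r})^{2/\bar r}$. The formula for $m_\beta^*$ follows because $R^*$ is nonincreasing in $m$. \qed

\paragraph{Corollary~\ref{cor:growing}.}
Part (a) follows from Theorem~\ref{thm:growing}, since $C^{1/r}\to1$.

In part (b), we have $b\to0$ and $mb^2\sim\log M$. Substitute $x=m\log(1+a^2)$, which is $(1+o(1))ma^2$ uniformly over $a\le b$. Then~\eqref{eq:rho} becomes
\[
 m\rho^2\sim\max\Bigl\{\log M,\ \max_{0\le x\le\frac12\log M}xM^{1/r}\ee^{-2x/r}\Bigr\}.
\]
For $r\ge\log M$, the inner maximum is $\frac12\log M$. For $r\le\log M$, it is attained at $x=r/2$ and equals $rM^{1/r}/(2\ee)$. This value decreases in $r$ on that range, and it equals $\log M$ at $r=\frac12c_*\log M$. The claim follows from $\log M\sim2\log n$ and $M^{1/r}\sim n^{2/r}$.

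In part (c), $\rho=b$. If $m\sim2\tau\log n/I(\epsilon)$, then $b$ converges to a limit that is below $\epsilon$ for $\tau>1$ and above $\epsilon$ for $\tau<1$. Part (a) and monotonicity in $m$ finish the proof. \qed

\end{document}
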